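# Acceleration for Variational Inequalities with a Hidden Low-Dimensional Adversary: The Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz, strongly monotone variational inequality (VI) with condition number $\kappa$ needs about $\kappa$ operator evaluations in the worst case, whereas minimization needs about $\sqrt\kappa$. Many VIs in machine learning are minimization problems except along a few directions. We study unconstrained VIs on $\mathbb R^d$ whose operator becomes a gradient once $m\le\kappa$ linear functions of the variable are frozen. The method is not told these functions.

We give a deterministic method that halves the distance to the solution with $m^{1/4}\kappa^{3/4+o(1)}$ evaluations. We prove that this is optimal for deterministic methods, up to a factor $\kappa^{o(1)}$, whenever $C\ln^5\kappa\le m\le\kappa\le d$. If the linear functions are known, $m^{1/2}\kappa^{1/2+o(1)}$ evaluations suffice. If they may be nonlinear, deterministic methods need $\kappa/\mathrm{polylog}\,\kappa$ evaluations in high dimension, already for polylogarithmic $m$. In a distributed network, the method needs only sparse messages from the workers, and compression reduces its cost further. All bounds count evaluations or transmitted coordinates, not the server's computation.

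## 1 Introduction

We consider the unconstrained VI

$$\text{find } z^*\in\mathbb R^d\text{ such that }\langle F(z^*),z-z^*\rangle\ge0\text{ for all }z\in\mathbb R^d,\tag{1}$$

that is, the equation $F(z^*)=0$. A general VI method does not accelerate, however close $F$ is to a gradient. The following definition measures that closeness. We write $\Pi_X$ for the orthogonal projection onto a subspace $X$.

**Definition 1.1.** The operator $F$ has an *adversary of dimension $m$* if there is a subspace $Y$ with $\dim Y\le m$ and the following property. For $X=Y^\perp$ and every $y\in Y$, the map $x\mapsto\Pi_XF(x+y)$ is the gradient of a function on $X$.

**Example 1.2.** For the problem $\min_x\max_{y\in\mathbb R^m}f(x,y)$, take $F=(\nabla_xf,-\nabla_yf)$ and let $Y$ be the space of the second player. The running example of Anonymous (n.d.) has this form: the weights of a model play against one perturbation shared by all inputs. Non-zero-sum games, with $F=(\nabla_xf_1,\nabla_yf_2)$, also satisfy the definition.

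**Example 1.3.** Let $S\in\mathbb R^{m\times d}$ and $F(z)=\nabla_1f(z,Sz)+S^\top G(z)$, where $\nabla_1$ differentiates in the first argument. Then $Y$ is the row space of $S$. This covers learning problems whose data react to $m$ linear statistics of the model. It also covers saddle functions $h(x)-g(y)+c(x,Sy)$ with two large players. When $S$ is determined by the data, the method does not know $Y$.

In distributed training the operator is an average over $M$ workers:

$$F(z)=\frac1M\sum_{i=1}^MF_i(z).\tag{2}$$

To save communication, a worker may apply the compressor Rand$n$. It keeps $n$ uniformly random coordinates and multiplies them by $\omega=d/n$. It is unbiased, and its second moment is $\omega$ times the squared norm of its input.

The Extragradient DIANA method of Anonymous (n.d.) solves (1)–(2) with compressed messages and uses $F$ only as a black box. Its cost is linear in $\kappa$, although its running example has a small adversary. We ask how much a black-box method can gain from a small adversary, and whether it has to know where the adversary is.

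### 1.1 Brief literature review

Extragradient (Korpelevich, 1976) needs $\widetilde{\mathcal O}(\kappa)$ evaluations, which is optimal for general VIs (Nemirovski, 1992; Zhang et al., 2022). Faster rates are known when the operator is given as a gradient plus a monotone part (Chen et al., 2017). They are also known locally, under conditions on the spectrum of the Jacobian (Azizian et al., 2020).

For saddle problems with a *known* block of dimension $m$, one can run a cutting-plane method on that block around an accelerated inner solver (Gladin et al., 2021). With gradient access this costs $\widetilde{\mathcal O}(m\sqrt\kappa)$. The closest result to ours is that of Fomin & Gasnikov (2026), who obtain $\widetilde{\mathcal O}(m+\sqrt{m\kappa})$. Both approaches use the saddle function and the identity of the block. For a nonlinear operator with an unknown subspace, we know of no earlier worst-case bound better than that of Extragradient.

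Compression for VIs was developed in MASHA (Beznosikov et al., 2022), in DIANA-type methods (Mishchenko et al., 2024; Beznosikov et al., 2023; Anonymous, n.d.), and under data similarity (Beznosikov et al., 2024). For a fixed number of workers and without similarity, none of these bounds is sublinear in $\kappa$.

**Table 1.** Cost of halving the distance to the solution, in uncompressed vectors per worker. Logarithms and factors $\kappa^{o(1)}$ are omitted. Here $m\le\kappa$ and $\omega\le\min\{M,\kappa\}$. Without compression ($\omega=1$), the cost is the number of evaluations.

| Result | Structure | Told $Y$? | Cost |
|---|---|---|---|
| Extragradient | none | no | $\kappa$ |
| MASHA1 | none | no | $\kappa/\sqrt\omega$ |
| Fomin & Gasnikov (2026) | saddle problem | yes | $\sqrt{m\kappa}$ |
| Theorem 2.5 | Definition 1.1 | yes | $m+\sqrt{m\kappa}\,\omega^{-1/4}$ |
| Theorem 2.5 | Definition 1.1 | **no** | $\sqrt{m\kappa}+(m/\omega)^{1/4}\kappa^{3/4}$ |
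| Theorem 2.8(a)$^\dagger$ | Definition 1.1 | **no** | at least $m^{1/4}\kappa^{3/4}$ |
| Theorem 2.8(b)$^\dagger$ | nonlinear features | no | at least $\kappa$ |

$^\dagger$ Deterministic methods, exact evaluations, $m\ge C\ln^5\kappa$ and $d\ge\kappa$.

Several ingredients of our proofs come from earlier work.

- Running an accelerated method until it fails, and then using the failure, is due to Carmon et al. (2017). Jiang & Mokhtari (2024) learn a matrix from rejected proximal steps.
- Our recursion repeatedly applies the accelerated proximal point method (Güler, 1992).
- The outer loop combines cutting planes for VIs (Nemirovski et al., 2010) with centroids of log-concave priors (Gilad-Bachrach et al., 2004). Loginov et al. (2026) use an extragradient point as a deep cut.
- One step of Lemma B.2 resembles the comparison of enlargements with $\varepsilon$-subdifferentials by Martínez-Legaz & Théra (1996).
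- The lower bound uses the resisting oracle of Nemirovski (1992) and a modification of the shifted Grünwald matrices (Meerschaert & Tadjeran, 2004). It pairs a random projection with Kirszbraun's theorem, as Johnson & Lindenstrauss (1984) did.

### 1.2 Our contributions

• **Black-box acceleration.** For $m\le\kappa$ we solve (1) with $m^{1/4}\kappa^{3/4+o(1)}$ evaluations per halving. The method has no access to $Y$, to function values or to Jacobians.

• **Optimality.** The rate is tight for deterministic methods, up to $\kappa^{o(1)}$, in the range of Table 1. For suitable polylogarithmic $m$, the exponent of $\kappa$ is $1/2$ when the subspace is known, $3/4$ when it is hidden, and $1$ when it may move with the point.

• **Compression.** Workers never send more than $n$ coordinates in one message. When $m\omega\le\kappa$, the bound improves on that of MASHA1 by the factor $(\kappa/(m\omega))^{1/4}$, up to $\kappa^{o(1)}$.

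The paper is theoretical and contains no experiments.

## 2 Algorithms and Analysis

**Assumption 2.1.** Each $F_i$ is $L_i$-Lipschitz. We set $\hat L^2=\frac1M\sum_iL_i^2$.

**Assumption 2.2.** The average $F$ is $\mu$-strongly monotone: $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$.

**Assumption 2.3.** The average $F$ has an adversary of dimension $m$.

The local operators need not be monotone or have any structure. We put $\kappa=\hat L/\mu$. By enlarging $\hat L$, we may assume that $\kappa$ exceeds any given absolute constant.

**Definition 2.4.** The *communication complexity* is the expected number of real coordinates that one worker sends, divided by $d$. Broadcasts and computations of the server are free. The symbol $\mathcal O^*$ hides a factor $\exp(\mathcal O(\sqrt{\ln\kappa\ln\ln\kappa}))=\kappa^{o(1)}$.

### 2.1 An accelerated method that learns the adversary

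Suppose $\|z^0-z^*\|\le R$. Shift and rescale so that $z^0=0$ and $\hat L=R=1$. Then $F$ is $1$-Lipschitz and $\mu=1/\kappa$. Set

$$B=e^{\sqrt{\ln\kappa\ln\ln\kappa}},\quad N=\lceil2B\ln(12B^2)\rceil,\quad\eta=10^{-9}B^{-8},\quad\sigma=\frac{\eta^4}4,\quad\beta=\frac{\mu}{100\ln\kappa}.$$

If $Y$ is unknown, let $\lambda=\sqrt{m/\kappa}$ and $\Lambda^0=I/\lambda$. If $Y$ is known, let $\lambda=m/\kappa$ and $\Lambda^0=\Pi_X/\lambda$. Let $J$ be the smallest nonnegative integer with $B^{2J}\ge1/(\lambda\sqrt\omega)$.

The server keeps a matrix $\Lambda\succeq0$ and the matrix stepsize $\Sigma=\Lambda+\sigma I$. For $\ell=0,\dots,J$ define

$$\Sigma_\ell=B^{2(\ell-J)}\Sigma,\qquad w(z)=z+\eta^2F(z),\qquad v_\ell(z)=w(z)+\Sigma_\ell F(z),$$

$$|x|_\ell=\|\Sigma_\ell^{-1/2}x\|,\qquad\mathrm{res}_\ell(z,c)=|v_\ell(z)-c|_\ell .$$

A point with $\mathrm{res}_\ell(z,c)=0$ is the result of a proximal step from $c$. Algorithm 2 approximates this step by Nesterov's method, as if $F$ were a gradient. If it fails, one of its moves must have had a large component in $Y$. Algorithm 1 then shortens the stepsize along all of those moves. If it succeeds, the new point gives a cutting plane.

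**Algorithm 1: Hidden-Adversary Acceleration**

1. Set $\Lambda=\Lambda^0$, $\mathcal P=\mathbb R^d$, $\mathcal Z=\emptyset$ and $\pi=\mathcal N(0,\beta(\lambda^{-1}+\sigma)I)$.
2. **While** some $u$ with $\|u\|\le1$ satisfies $\langle F(z),z-u\rangle\ge\mu/16$ for all $z\in\mathcal Z$:
   - Let $c=\mathbb E_{\zeta\sim\pi}[\zeta\mid\zeta\in\mathcal P]$ and $z=c$.
   - Replace $z$ by $\mathrm{Halve}_J(z,c)$ until $\mathrm{res}_J(z,c)\le\sqrt\mu/4$ or a failure occurs.
   - On a failure with vectors $a_i$, put $\hat a_i=\Lambda\Sigma^{-1}a_i$ and $\Lambda\leftarrow\Lambda-\frac1{2N}\sum_i\hat a_i\hat a_i^\top$.
   - Otherwise, add $z$ to $\mathcal Z$ and put $\mathcal P\leftarrow\mathcal P\cap\{\zeta:\langle F(z),\zeta-c\rangle\le0\}$.
3. **Output** any $\hat z$ with $\|\hat z\|\le1$ and $\langle F(z),z-\hat z\rangle\ge\mu\|z-\hat z\|^2$ for all $z\in\mathcal Z$.

**Algorithm 2: $\mathrm{Halve}_\ell(z_0,c)$**

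1. If $\mathrm{res}_\ell(z_0,c)=0$, **return** $z_0$. If $\ell=0$, **return** the point that DIANA finds in Lemma B.1.
2. Let $g(z)=(v_\ell(z)-c)/B^2$, $s=|g(z_0)|_{\ell-1}$ and $p_0=q_0=v_{\ell-1}(z_0)$.
3. **For** $j=0,\dots,N-1$:
   - Put $p_{j+1}=q_j-g(z_j)$ and $q_{j+1}=p_{j+1}+\frac{B-1}{B+1}(p_{j+1}-p_j)$.
   - If $|q_{j+1}-q_0|_{\ell-1}>7B^2s$, go to Line 4.
   - Starting from $z_0$, apply $\mathrm{Halve}_{\ell-1}(\cdot,q_{j+1})$ repeatedly to get $z_{j+1}$ with $\mathrm{res}_{\ell-1}(z_{j+1},q_{j+1})\le s/(200B^2)$.
   - If $|g(z_{j+1})|_{\ell-1}\le s/2$, **return** $z_{j+1}$.
4. **Fail** with the vectors $a_i=(w(z_i)-w(z_0))/(16B^2s)$, for all computed $z_i$ with $i\ge1$.

A failure at any level is passed directly to Algorithm 1. Whenever the server needs an exact value $F(z)$, each worker sends $F_i(z)$ in $\lceil\omega\rceil$ blocks of at most $n$ coordinates.

**Theorem 2.5.** *Suppose Assumptions 2.1–2.3 hold with $1\le m\le\kappa$, and let $\omega\le\min\{M,\kappa\}$. Given $z^0$ with $\|z^0-z^*\|\le R$, Algorithm 1 almost surely returns $\hat z$ with $\|\hat z-z^*\|\le R/2$. Its communication complexity is*

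$$\mathcal O^*\!\left(\sqrt{m\kappa}+\frac{m^{1/4}\kappa^{3/4}}{\omega^{1/4}}\right)\ \text{ if }Y\text{ is unknown},\qquad\mathcal O^*\!\left(m+\frac{\sqrt{m\kappa}}{\omega^{1/4}}\right)\ \text{ if }Y\text{ is known}.$$

Taking $M=\omega=1$ and restarting gives the following.

**Corollary 2.6.** *Let $F$ be $L$-Lipschitz and $\mu$-strongly monotone, with an unknown adversary of dimension $m$, where $1\le m\le\kappa=L/\mu$. For $\varepsilon\le R/2$, a deterministic method finds $\hat z$ with $\|\hat z-z^*\|\le\varepsilon$ using*

$$\mathcal O^*\big(m^{1/4}\kappa^{3/4}\log(R/\varepsilon)\big)$$

*evaluations of $F$.*

**Remark 2.7.** The exponent comes from a balance. There are about $m/\lambda$ failures and $\lambda\kappa$ cuts, and each attempt costs about $\lambda^{-1/2}$ evaluations.

In Corollary 2.6, $m$ need not be known either. The correctness of the output does not use Assumption 2.3, so one can try $m=1,2,4,\dots$ and abort any run that exceeds its budget.

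The hidden factor is large and the server computes exact Gaussian centroids. We therefore make no claim of practical speed.

### 2.2 Lower bounds

**Theorem 2.8.** *There are absolute constants $C,c>0$ with the following property. Let $\kappa=L/\mu\ge C$, $d\ge\kappa$ and $R>0$. Consider a deterministic method that is given $L,\mu,R,m$, evaluates $F$ at $k$ adaptively chosen points, and outputs $\hat z$. In each case below there is an $L$-Lipschitz, $\mu$-strongly monotone $F$ of the stated form with $\|z^*\|=R$ and $\|\hat z-z^*\|>\frac34R$.*

*(a) $C\ln^5\kappa\le m\le\kappa$ and $k\le c\,m^{1/4}\kappa^{3/4}/\ln^3\kappa$. The operator has an adversary of dimension $m$.*

*(b) $m=\lceil C\ln^5\kappa\rceil$ and $k\le c\,\kappa/\ln^3\kappa$. The operator is $F(z)=Hz+\psi(\phi(z))$, where $H$ is symmetric positive definite and $\phi:\mathbb R^d\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R^d$ are Lipschitz.*

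**Corollary 2.10.** *For $C\ln^5\kappa\le m\le\kappa\le d$, the deterministic complexity of halving the distance to the solution, with an unknown adversary of dimension $m$, is $m^{1/4}\kappa^{3/4\pm o(1)}$ evaluations.*

**Remark 2.11.** In both cases of Theorem 2.8, the skew-symmetric part of the Jacobian has rank at most $2m$ almost everywhere. So a low-rank skew part alone does not permit deterministic acceleration, by (b), whereas a fixed subspace does.

The hard operators depend on the method. Theorem 2.8 therefore says nothing about randomized methods, and it does not show that the dependence on $\omega$ in Theorem 2.5 is optimal. We leave these questions open, together with the case of constant $m$.

## References

Anonymous. DIANA with compression for distributed variational inequalities: Eliminating the need to transmit full gradients. Manuscript under review, n.d.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

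N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019.

A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *NeurIPS*, 2022.

A. Beznosikov, E. Gorbunov, H. Berard, N. Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. *AISTATS*, 2023.

A. Beznosikov, M. Takáč, A. Gasnikov. Similarity, compression and local steps: Three pillars of efficient communications for distributed variational inequalities. *NeurIPS 36*, 2024.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Mathematical Programming*, 165, 2017.

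I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2, 1992.

R. Jiang, A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint, 2024.

W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 1934.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

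T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

J.-E. Martínez-Legaz, M. Théra. ε-subdifferentials in terms of subdifferentials. *Set-Valued Analysis*, 4, 1996.

M. Meerschaert, C. Tadjeran. Finite difference approximations for fractional advection–dispersion flow equations. *Journal of Computational and Applied Mathematics*, 172, 2004.

K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. *Optimization Methods and Software*, 2024.

A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

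R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 194, 2022.

## A Notation and General Inequalities

We write $\|x\|_H^2=\langle Hx,x\rangle$ for $H\succeq0$. We use the following standard facts.

**(A1) Nesterov's step** (see Bansal & Gupta, 2019). Let $\Psi$ be $1$-smooth and $B^{-2}$-strongly convex in a Euclidean norm $|\cdot|$, with minimizer $v^*$. Define

$$V(p,u)=\Psi(p)-\Psi(v^*)+\frac{|u-v^*|^2}{2B^2}.$$

Put $q=\frac{Bp+u}{B+1}$, $p^+=q-\nabla\Psi(q)$ and $u^+=p+B(p^+-p)$. Then $V(p^+,u^+)\le(1-1/B)V(p,u)$.

An error of norm $e$ in the gradient changes $\sqrt{V(p^+,u^+)}$ by at most $e$. Indeed, $\sqrt{\Psi-\Psi(v^*)}$ is $2^{-1/2}$-Lipschitz, $p^+$ moves by $e$, and $u^+$ moves by $Be$.

**(A2) Grünbaum's inequality** (Lovász & Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has measure at least $1/e$.

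**(A3) Two bounds on events.** For probability measures $\nu,\pi$ and an event $\mathcal P$,

$$\mathrm{KL}(\nu\|\pi)\ge\nu(\mathcal P)\ln\frac1{\pi(\mathcal P)}-\ln2 .$$

If $\pi=\mathcal N(0,tI)$, then Jensen's inequality applied to $e^{\langle a,\zeta\rangle}$ gives $\|\mathbb E_\pi[\zeta\mid\mathcal P]\|^2\le2t\ln(1/\pi(\mathcal P))$.

**(A4) Kirszbraun's theorem** (Kirszbraun, 1934). A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**(A5) Random projection.** There is an absolute constant $C_0$ with the following property. Take $K\ge2$ points of $\mathbb R^d$, a matrix $D\succeq0$, $\epsilon\in(0,\frac12)$ and $m\ge C_0\epsilon^{-2}\ln K$. Then some $S\in\mathbb R^{m\times d}$ satisfies

$$(1-\epsilon)\|\Delta\|_D\le\|S\Delta\|\le\|\Delta\|_D$$

for all differences $\Delta$ of the points, and $\|S\|^2\le C_0(\|D\|+\operatorname{tr}D/m)$.

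To see this, take $S=\Gamma D^{1/2}/(\sqrt m(1+\epsilon/2))$ with $\Gamma$ standard Gaussian. Each of the two properties holds with probability at least $2/3$, by the Johnson–Lindenstrauss lemma and by Chevet's inequality respectively (Vershynin, 2018).

## B Proof of Theorem 2.5

We use the normalization of Section 2.1. Lemma B.4 will show that $0\preceq\Lambda\preceq I/\lambda$ throughout. Hence $\sigma I\preceq\Sigma\preceq(2/\lambda)I$, and the eigenvalues of all $\Sigma_\ell$ lie between $\kappa^{-\mathcal O(1)}$ and $\kappa^{\mathcal O(1)}$.

**Lemma B.1 (lowest level).** *The residual $\mathrm{res}_0(\cdot,c)$ can be halved with communication complexity $\mathcal O(\eta^{-4}\ln\kappa)$. For $\omega=1$ the procedure is deterministic.*

*Proof.* Let $P=(\eta^2I+\Sigma_0)^{-1}$ and $G_i(z)=F_i(z)+P(z-c)$, and let $G$ be the average of the $G_i$. The choice of $J$ gives $\Sigma_0\preceq2\sqrt\omega I$. So $G$ is $\nu$-strongly monotone with $\nu=1/(3\sqrt\omega)$. The Lipschitz constants of the $G_i$ have quadratic mean at most $\bar L=2\eta^{-2}$.

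Let $\bar z$ be the zero of $G$. Since $v_0(z)-c=P^{-1}G(z)$, the residual is within a factor $\kappa^{\mathcal O(1)}$ of $\|z-\bar z\|$. It therefore suffices to shrink this distance by a factor $\kappa^{\mathcal O(1)}$.

Run DIANA from $z=z_0$ and $h_i=G_i(z_0)$, with independent Rand$n$ compressors $Q_i$:

$$\hat\Delta_i=Q_i(G_i(z)-h_i),\qquad z^+=z-\frac\gamma M\sum_i(h_i+\hat\Delta_i),\qquad h_i^+=h_i+\frac{\hat\Delta_i}\omega .$$

Write $D=\|z-\bar z\|^2$ and $E=\frac1M\sum_i\|h_i-G_i(\bar z)\|^2$. Using $\omega\le M$, we get

$$\mathbb ED^+\le(1-2\gamma\nu+3\gamma^2\bar L^2)D+2\gamma^2E,\qquad\mathbb EE^+\le\Big(1-\frac1\omega\Big)E+\frac{\bar L^2}\omega D .$$

Take $\gamma=\nu/(7\bar L^2)$. Then $D+4\omega\gamma^2E$ contracts in expectation by the factor

$$\max\Big\{1-\frac{\nu^2}{7\bar L^2},\,1-\frac1{2\omega}\Big\}=1-\frac{\eta^4}{252\,\omega}.$$

Its initial value is at most $2\|z_0-\bar z\|^2$. By Markov's inequality, $\mathcal O(\omega\eta^{-4}\ln\kappa)$ rounds halve the residual with probability at least $1/2$. Each round costs $1/\omega$. The server checks the result with one exact evaluation and repeats if necessary. For $\omega=1$ there is no randomness and the first run succeeds. ∎

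The next lemma is the only place where Assumption 2.3 is used. It says that $F$, viewed as a function of $w$, is almost a gradient on any set of points that move little in $Y$. The error does not depend on how far the points move in $X$.

**Lemma B.2 (approximate potential).** *Let $z_0,z_1,\dots$ be finitely many points, with $F_i=F(z_i)$ and $w_i=w(z_i)$. Suppose that for all $i,j$,*

$$\langle F_i-F_j,w_i-w_j\rangle\le r^2,\qquad\|\Pi_Y(w_i-w_0)\|\le\eta^2r .$$

*Then there are numbers $\phi_i$ such that, for all $i,j$,*

$$\phi_i\ge\phi_j+\langle F_j,w_i-w_j\rangle-17\eta r^2 .$$

*Proof.* Translating $z$ and adding a constant to $F$ preserve the hypotheses. They change the conclusion only by a linear function of $w$, which can be absorbed into $\phi$. So assume $z_0=F_0=w_0=0$.

Superscripts denote components in $X$ and $Y$. Write $z_i=x_i+y_i$, and let $f$ be the convex function on $X$ with $\nabla f=F^X|_X$. Put $E_{ij}=\langle F_i-F_j,z_i-z_j\rangle$. The first hypothesis reads $E_{ij}+\eta^2\|F_i-F_j\|^2\le r^2$. Consequently

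$$\|F_i-F_j\|\le r/\eta,\qquad\|z_i-z_j\|\le\sqrt\kappa\,r,\qquad\|y_i\|=\|w_i^Y-\eta^2F_i^Y\|\le\tau:=2\eta r .\tag{3}$$

*Step 1: $F$ is almost affine between two of the points.* Fix $i,j$. For $t\in[0,1]$, let $\bar z_t=z_j+t(z_i-z_j)$ and $\bar F_t=F_j+t(F_i-F_j)$. Average the monotonicity inequalities for $(z',z_j)$ and $(z',z_i)$ with weights $1-t$ and $t$. For every $z'$ this gives

$$\langle F(z')-\bar F_t,z'-\bar z_t\rangle\ge-t(1-t)E_{ij}.$$

Let $\Delta=F(\bar z_t)-\bar F_t$ and choose $z'=\bar z_t-\Delta/2$. Since $F$ is $1$-Lipschitz, the left side is at most $-\|\Delta\|^2/4$. Thus

$$\|F(\bar z_t)-\bar F_t\|\le2\sqrt t\,r .\tag{4}$$

*Step 2: comparison with $f$.* The point $\bar x_t=x_j+t(x_i-x_j)$ lies within $\tau$ of $\bar z_t$. By (4), $\|F(\bar x_t)-\bar F_t\|\le2\sqrt t\,r+\tau$. Monotonicity for the pair $(\bar x_t,z_j)$ gives

$$t\langle\nabla f(\bar x_t)-F_j^X,x_i-x_j\rangle\ge\langle F^Y(\bar x_t)-F_j^Y,y_j\rangle\ge t\langle F_i^Y-F_j^Y,y_j\rangle-\tau(2\sqrt t\,r+\tau).$$

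Therefore the function

$$\theta(t)=\langle\nabla f(\bar x_t)-F_j^X,x_i-x_j\rangle-\langle F_i^Y-F_j^Y,y_j\rangle$$

satisfies $\theta(t)\ge-2\tau r/\sqrt t-\tau^2/t$. It is also nondecreasing, and $\theta(0)\ge-2\sqrt\kappa\,\tau r$ by (3) and Lipschitz continuity.

Use the latter bound on $[0,\kappa^{-1/2}]$ and the former on $[\kappa^{-1/2},1]$. Since $\eta\ln\kappa\le1$,

$$\int_0^1\theta\ge-6\tau r-\tfrac12\tau^2\ln\kappa\ge-14\eta r^2 .$$

In other words,

$$\langle F_j^X,x_i-x_j\rangle\le f(x_i)-f(x_j)-\langle F_i^Y-F_j^Y,y_j\rangle+14\eta r^2 .$$

*Step 3: passing to $w$.* Substitute $x_i=w_i^X-\eta^2F_i^X$ and $y_j=w_j^Y-\eta^2F_j^Y$. We obtain

$$\langle F_j,w_i-w_j\rangle\le f(x_i)-f(x_j)+\eta^2\langle F_j,F_i-F_j\rangle+\langle F_j^Y,w_i^Y-w_j^Y\rangle-\langle F_i^Y-F_j^Y,w_j^Y\rangle+14\eta r^2 .$$

By (3) and the second hypothesis, the last two inner products contribute at most $3\eta r^2$. Also $\langle F_j,F_i-F_j\rangle\le\frac12(\|F_i\|^2-\|F_j\|^2)$. The claim follows with $\phi_i=f(x_i)+\frac{\eta^2}2\|F_i\|^2$. ∎

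**Lemma B.3 (one level).** *Let $\ell\ge1$. The procedure $\mathrm{Halve}_\ell$ makes $\mathcal O(B\ln^2B)$ calls to $\mathrm{Halve}_{\ell-1}$. If it returns, it has halved $\mathrm{res}_\ell$. If it reaches Line 4, then $\|a_i\|_{\Sigma^{-1}}\le1$ for all $i$, and $\|\Pi_Ya_i\|>\eta^2$ for some $i$.*

*Proof.* Write $|\cdot|=|\cdot|_{\ell-1}$, $T=\Sigma_{\ell-1}$ and $v_i=v_{\ell-1}(z_i)=w_i+TF_i$. We have $\mathrm{res}_\ell(z,c)=B|g(z)|$, so a returned point has at most half the initial residual. Each of the at most $N$ iterations reduces a residual from at most $7B^2s$ to $s/(200B^2)$. By induction on the level, this takes $\mathcal O(\ln B)$ calls.

Suppose Line 4 is reached, and put $r=16B^2s$. Every $v_i$ lies within $8B^2s$ of $q_0$. Hence

$$r^2\ge|v_i-v_j|^2=|w_i-w_j|^2+2\langle F_i-F_j,w_i-w_j\rangle+|T(F_i-F_j)|^2 ,$$

and all three terms on the right are nonnegative. This gives $\|a_i\|_{\Sigma^{-1}}\le|a_i|\le1$ and the first hypothesis of Lemma B.2.

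Assume, for a contradiction, that $\|\Pi_Ya_i\|\le\eta^2$ for all $i$. Then Lemma B.2 applies. Put $\epsilon=17\eta r^2$. Each $F_i$ is an $\epsilon$-subgradient at $w_i$ of the convex function

$$\hat\phi(w)=\max_j\{\phi_j+\langle F_j,w-w_j\rangle\}.$$

Define

$$\Psi(v)=\frac{|v-c|^2}{2B^2}+\Big(1-\frac1{B^2}\Big)\min_w\Big\{\hat\phi(w)+\frac12|v-w|^2\Big\}.$$

This function is $1$-smooth and $B^{-2}$-strongly convex in $|\cdot|$. All its gradients below are taken in that norm.

Let $\hat w$ attain the minimum for $v=v_i$, and put $\hat F=T^{-1}(v_i-\hat w)\in\partial\hat\phi(\hat w)$. Then $\langle F_i-\hat F,w_i-\hat w\rangle\ge-\epsilon$ and $w_i-\hat w=-T(F_i-\hat F)$. It follows that $|T(F_i-\hat F)|\le\sqrt\epsilon$, and $\sqrt\epsilon\le s/(200B^2)$ by the choice of $\eta$.

Now compare

$$g(z_i)=B^{-2}(v_i-c)+(1-B^{-2})TF_i,\qquad\nabla\Psi(v_i)=B^{-2}(v_i-c)+(1-B^{-2})T\hat F .$$

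Together with $|v_i-q_i|\le s/(200B^2)$, this yields

$$|g(z_i)-\nabla\Psi(q_i)|\le e:=\frac{s}{100B^2}.$$

So Line 3 is the iteration (A1) for $\Psi$, started at $u_0=p_0$, with gradient errors at most $e$. Strong convexity gives $\sqrt{V_0}\le B|\nabla\Psi(q_0)|\le2Bs$. Therefore $\sqrt{V_j}\le2B\big(s\exp(-\frac j{2B})+e\big)$. Since $q_j$ is a convex combination of $p_j$ and $u_j$,

$$|q_j-v^*|\le B\sqrt{2V_j}\le3B^2\big(s\exp(-\tfrac j{2B})+e\big)$$

for every computed $q_j$. Hence $|q_j-q_0|\le7B^2s$ always, and the loop is not left early. At $j=N$,

$$|g(z_N)|\le|q_N-v^*|+e\le s/4+0.03s+e<s/2 .$$

The procedure would have returned, which is the desired contradiction. ∎

**Lemma B.4 (failures).** *The matrix $\Lambda$ is nonincreasing and positive semidefinite. Each failure decreases $\ln\det\Sigma$ by at most $\ln2$. There are at most $2N\operatorname{tr}(\Pi_Y\Lambda^0)/\sigma$ failures.*

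*Proof.* We argue by induction on the failures. Since $\|\Lambda^{1/2}\Sigma^{-1}a_i\|\le\|a_i\|_{\Sigma^{-1}}\le1$, we have $\hat a_i\hat a_i^\top\preceq\Lambda\preceq\Sigma$. There are at most $N$ vectors. So the subtracted matrix $E$ satisfies $E\preceq\Lambda/2$ and $\operatorname{tr}(\Sigma^{-1}E)\le1/2$. This proves the first two claims, because $\det(\Sigma-E)\ge(1-\operatorname{tr}(\Sigma^{-1}E))\det\Sigma$.

Next, $\|a_i-\hat a_i\|=\sigma\|\Sigma^{-1}a_i\|\le\sqrt\sigma=\eta^2/2$. By Lemma B.3, some $i$ has $\|\Pi_Y\hat a_i\|>\sqrt\sigma$. Thus the nonnegative quantity $\operatorname{tr}(\Pi_Y\Lambda)$ drops by more than $\sigma/(2N)$ at every failure. ∎

Let $\bar\Sigma=(\lambda^{-1}+\sigma)I$. Lemma B.4 bounds both the number of failures and $\ln(\det\bar\Sigma/\det\Sigma)$ by a number $\mathcal D$, chosen as follows.

- If $Y$ is unknown, then $\operatorname{tr}(\Pi_Y\Lambda^0)\le m/\lambda$, so $\mathcal D=B^{\mathcal O(1)}m/\lambda$.
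- If $Y$ is known, there are no failures, and $\mathcal D=m\ln(1+1/(\lambda\sigma))=\mathcal O(m\ln\kappa)$.

**Lemma B.5 (cuts).** *Algorithm 1 makes $\mathcal O(\lambda\kappa\ln\kappa+\mathcal D)$ cuts, and all its centroids have norm $\kappa^{\mathcal O(1)}$. Its output exists and satisfies $\|\hat z-z^*\|\le1/2$.*

*Proof.* Suppose that $T\le\kappa^2$ cuts have been made and the loop condition still holds, with witness $u$. Let the $t$-th cut use $z_t$, $c_t$, $F_t=F(z_t)$ and the matrix $\Sigma^{(t)}$. The loop condition forces $F_t\ne0$. Put $s_t=\|F_t\|_{\Sigma^{(t)}}$.

The bound on the residual gives $\langle F_t,c_t-z_t\rangle\ge s_t^2-\frac{\sqrt\mu}4s_t$. Therefore

$$\langle F_t,c_t-u\rangle\ge\frac\mu{16}+s_t^2-\frac{\sqrt\mu}4s_t\ge\frac{\sqrt\mu}4s_t .$$

Let $\nu=\mathcal N(u,\beta\Sigma)$, where $\Sigma$ is the current matrix. Since $\Sigma\preceq\Sigma^{(t)}$, a sample from $\nu$ violates the $t$-th cut with probability at most $\exp(-\mu/(32\beta))\le\kappa^{-3}$. Hence $\nu(\mathcal P)\ge1/2$.

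The formula for the divergence between Gaussians, with $\Sigma\preceq\bar\Sigma$, gives $\mathrm{KL}(\nu\|\pi)\le\lambda/(2\beta)+\mathcal D/2$. By (A2), $\pi(\mathcal P)\le(1-1/e)^T$. Combining these with (A3),

$$0.4\,T\le\ln\frac1{\pi(\mathcal P)}\le\frac\lambda\beta+\mathcal D+2 .$$

The right side is at most $\kappa^{1+o(1)}$, so $T$ never reaches $\kappa^2$. This proves the bound on the cuts. The second part of (A3) gives the bound on the centroids.

The solution $z^*$ satisfies the conditions of Line 3 of Algorithm 1, so an output exists. For any output $\hat z$, the midpoint $u$ of $\hat z$ and $z^*$ satisfies, for all $t$,

$$\langle F_t,z_t-u\rangle\ge\frac\mu2\big(\|z_t-\hat z\|^2+\|z_t-z^*\|^2\big)\ge\frac\mu4\|\hat z-z^*\|^2 .$$

Since the loop has ended, the right side is less than $\mu/16$. ∎

*Proof of Theorem 2.5.* By Lemmas B.4 and B.5, the loop of Algorithm 1 runs $B^{\mathcal O(1)}(\lambda\kappa+\mathcal D)$ times. Each pass starts from a residual of size $\kappa^{\mathcal O(1)}$, so it calls $\mathrm{Halve}_J$ at most $\mathcal O(\ln\kappa)$ times. By Lemma B.3, each such call makes at most $(\mathcal O(B\ln^2B))^J$ calls to level $0$.

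We have $B^J\le B\big(1+(\lambda\sqrt\omega)^{-1/2}\big)$ and $J\le1+\ln\kappa/\ln B$. The choice of $B$ then gives $(\mathcal O(\ln^2B))^J=B^{\mathcal O(1)}$. By Lemma B.1, the total communication complexity is

$$B^{\mathcal O(1)}\,(\lambda\kappa+\mathcal D)\,\big(1+\lambda^{-1/2}\omega^{-1/4}\big).$$

Substituting $\lambda=\sqrt{m/\kappa}$ for unknown $Y$, and $\lambda=m/\kappa$ for known $Y$, gives the two bounds. ∎

## C Proof of Theorem 2.8

We first answer the queries with a hard linear operator. We then construct an operator of the required form that agrees with it at all the queries and at the solution.

Let $K=k+1$, where we may assume $k\ge1$. Put

$$\delta=\frac1{\ln\kappa},\qquad\alpha=1-\delta,\qquad\theta=\frac{\alpha\pi}2,\qquad\rho=\sin\theta .$$

Then $\cos\theta\ge\delta$ and $2^{-1/2}\le\rho\le1-\delta^2$. Let $t_0\in[1/\kappa,1]$ be a parameter, to be fixed in Step 5. All implied constants are absolute.

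**Step 1: a symbol that is nearly real at high frequencies.** For $|\zeta|<1$ define

$$\chi(\zeta)=\frac{t_0(1+\zeta)}{t_0(1+\zeta)+1-\zeta},\qquad g(\zeta)=(1-\zeta)^2\exp\big(-\alpha[\log(1-\chi(\zeta))+\chi(\zeta)]\big).$$

The function $1-\chi$ has positive real part in the disk, and we take the principal logarithm. So $g$ is holomorphic in the disk and extends continuously to its closure, with $g(1)=0$. Its Taylor coefficients $g_l$ are real, and $g_0>0$. Put $g_l=0$ for $l<0$.

Let $a(t)=-e^{it}g(e^{-it})$ for $|t|\le\pi$. On the circle, $\chi(e^{-it})=1/(1+iv)$ with $v=\tan(t/2)/t_0$, and $-e^{it}(1-e^{-it})^2=4\sin^2(t/2)$. Hence

$$|a(t)|\le4\sin^2(t/2)\,(1+v^{-2})\le\min\{4,\,t^2+4t_0^2\}.$$

With $\varphi=\arctan(1/|v|)\le2t_0/|t|$, we also have

$$|\arg a(t)|=\alpha\big(\varphi-\tfrac12\sin2\varphi\big)\le\min\{\theta,\,6(t_0/|t|)^3\}.$$

These two bounds imply

$$\int_{-\pi}^\pi|a|\sin^2(\arg a)\,dt=\mathcal O(t_0^3).\tag{5}$$

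Let $q=1-1/(10K)$ and $\mu_0=g(q)/q$. We have $0<\chi(q)<1$ and $10Kt_0\le1/(1-\chi(q))\le21K$. Since $(10\kappa)^{-\delta}\ge e^{-2}$,

$$\frac{t_0}{10e^3K}\le\mu_0\le1 .\tag{6}$$

**Step 2: three Toeplitz matrices.** Let $\tilde a=a+\mu_0$ and $\vartheta=\arg\tilde a$. Then $|\vartheta|\le\theta$ and $|\tilde a|\ge\max\{|a|,\mu_0\}$. Define the even functions

$$h=\frac{|\tilde a|}{\cos\vartheta},\qquad h_1=\frac{h\sin^2\vartheta}{\rho^2}.$$

They satisfy $\mu_0\le h\le5/\delta$ and $0\le h_1\le h$. Moreover,

$$|\tilde a-h|=h|\sin\vartheta|=\rho\sqrt{hh_1},\qquad h_1=\frac{(\operatorname{Im}a)^2}{\rho^2|\tilde a|\cos\vartheta}\le\frac2\delta|a|\sin^2(\arg a).$$

Let $A,H,H_1$ be the $p\times p$ Toeplitz matrices with symbols $\tilde a,h,h_1$. Here $p=\lceil C_1K\ln\kappa\rceil$ for a large absolute constant $C_1$. All three matrices are real, and $H$ and $H_1$ are symmetric. Parseval's identity, the Cauchy–Schwarz inequality and (5) give

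$$\mu_0I\preceq H\preceq\frac5\delta I,\qquad0\preceq H_1\preceq H,\qquad\|(A-H)x\|_{H^{-1}}\le\rho\|x\|_{H_1},\qquad\operatorname{tr}H_1=\mathcal O\Big(\frac{pt_0^3}\delta\Big).\tag{7}$$

The entries of $A$ are $A_{ij}=\mu_0\mathbf 1_{i=j}-g_{j-i+1}$. So $A$ maps $\operatorname{span}(e_1,\dots,e_{t-1})$ into $\operatorname{span}(e_1,\dots,e_t)$.

The infinite matrix with the same entries has norm at most $5$. It maps $x=(q^j)_{j\ge1}$ to $g_0e_1$, because $\mu_0q=g(q)$. Also $\|A^{-1}\|\le1/\mu_0$, because $\operatorname{Re}\tilde a\ge\mu_0$. Therefore $\bar x=g_0A^{-1}e_1$, padded with zeros, satisfies

$$\|\bar x-x\|\le(1+5/\mu_0)\,q^p\|x\|\le\|x\|/20 ,$$

by (6) and the choice of $p$. Since $q^{K-1}\ge0.9$, the coordinates of $\bar x$ with index at least $K$ have norm more than $\frac34\|\bar x\|$.

**Step 3: the resisting oracle.** In both cases $K=\mathcal O(\kappa/\ln^3\kappa)$, so $p+K\le\kappa\le d$. For a matrix $U=(\xi_1,\dots,\xi_p)$ with orthonormal columns, define

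$$\mathcal F(z)=UAU^\top z+(I-UU^\top)z-g_0\xi_1 .$$

We choose the columns online. After the $t$-th query $z_t$, pick $\xi_t$ orthogonal to $z_1,\dots,z_t$ and to the earlier columns. After the output $\hat z$, complete $U$ with columns orthogonal to all the queries and to $\hat z$.

Then $U^\top z_t$ is supported on the first $t-1$ coordinates. So $\mathcal F(z_t)$ depends only on $\xi_1,\dots,\xi_t$, and it can be returned as the answer. The zero of $\mathcal F$ is $z^*=U\bar x$. Since $\hat z\perp\xi_j$ for $j\ge K$, we get $\|\hat z-z^*\|>\frac34\|z^*\|$.

**Step 4: interpolation through $\mathbb R^m$.** Put

$$\mathcal H=UHU^\top+I-UU^\top,\qquad D=UH_1U^\top,\qquad W=U(A-H)U^\top .$$

Then $\mathcal F(z)=\mathcal Hz+Wz-g_0\xi_1$. The bounds (7) hold with $\mathcal H,D,W$ in place of $H,H_1,A-H$.

Let $\mathcal S=\{z_1,\dots,z_k,z^*\}$. Apply (A5) to $\mathcal S$ and $D$ with $\epsilon=\delta^2/2$. This is allowed because $m\ge C\ln^5\kappa$. For the resulting matrix $S$ and any difference $\Delta$ of points of $\mathcal S$,

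$$\|S\Delta\|\le\|\Delta\|_{\mathcal H},\qquad\|W\Delta\|_{\mathcal H^{-1}}\le\frac{\rho}{1-\epsilon}\|S\Delta\|\le(1-\epsilon)\|S\Delta\| .$$

By (A4) there exist two maps:

- a $1$-Lipschitz map $\phi:(\mathbb R^d,\|\cdot\|_{\mathcal H})\to\mathbb R^m$ with $\phi(z)=Sz$ for $z\in\mathcal S$;
- a $(1-\epsilon)$-Lipschitz map $\psi:\mathbb R^m\to(\mathbb R^d,\|\cdot\|_{\mathcal H^{-1}})$ with $\psi(Sz)=Wz-g_0\xi_1$ for $z\in\mathcal S$.

Define

$$F_{\rm a}(z)=\mathcal Hz+\psi(Sz)+S^\top(Sz-\phi(z)),\qquad F_{\rm b}(z)=\mathcal Hz+\psi(\phi(z)).$$

Both operators agree with $\mathcal F$ on $\mathcal S$. Hence both vanish at $z^*$, and on both the method makes the same queries and outputs $\hat z$.

The operator $F_{\rm b}$ has the form required in (b). For $F_{\rm a}$, take $X=\ker S$. Then $\Pi_XF_{\rm a}(x+y)$ equals $\Pi_X\mathcal Hx$ plus a term that does not depend on $x\in X$. This is a gradient, so $F_{\rm a}$ has an adversary of dimension $m$.

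**Step 5: condition numbers.** For arbitrary $z,z'$, let $\Delta=z-z'$, $r=\|\Delta\|_{\mathcal H}$ and $s=\|S\Delta\|$. Then

$$\langle F_{\rm a}(z)-F_{\rm a}(z'),\Delta\rangle\ge r^2-(2-\epsilon)rs+s^2\ge\frac\epsilon2r^2,\qquad\langle F_{\rm b}(z)-F_{\rm b}(z'),\Delta\rangle\ge\epsilon r^2 .$$

By (6) and (7), both operators are $\Omega(\delta^2t_0/K)$-strongly monotone. Their Lipschitz constants are at most $(\|\mathcal H\|^{1/2}+\|S\|)^2$ and $2\|\mathcal H\|$ respectively.

For (b), take $t_0=1$. The Lipschitz constant is $\mathcal O(1/\delta)$, so the condition number is $\mathcal O(K\ln^3\kappa)$.

For (a), take $t_0=\min\{1,(m/(K\ln\kappa))^{1/3}\}$. Then $\operatorname{tr}D/m=\mathcal O(1/\delta)$, so (A5) gives $\|S\|^2=\mathcal O(1/\delta)$. The Lipschitz constant is again $\mathcal O(1/\delta)$, and the condition number is

$$\mathcal O\big(\ln^3\kappa\cdot\max\{K,\ K^{4/3}m^{-1/3}\ln^{1/3}\kappa\}\big).$$

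In each case the condition number is at most $\kappa$ under the assumed bound on $k$, once $c$ is small enough.

Finally, the bound on the Lipschitz constant and the value $\|z^*\|=\|\bar x\|$ are fixed before the first query. We can therefore rescale the variable and the operator in advance, so that the operator is $L$-Lipschitz and $\mu$-strongly monotone, with $\|z^*\|=R$. ∎
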